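# Exact Limits of Single-Parent Decoding under Unequal Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-parent decoding ties each observed variable to one latent time series. Brouillard et al. (2024) showed that this structure identifies the latents and their lagged causal graph. Their model gives each observed variable its own unknown Gaussian noise variance, but their proof uses a common one. We determine how far the conclusion extends to unequal variances.

We consider stationary models of order at most $\tau$ with at least three latents and no instantaneous edges. Decoders are smooth embeddings with closed image, and transition densities are measurable and locally bounded away from zero. Fix an assignment of observed variables to latents in which $r$ latents have only one child. We prove that the graph is identifiable throughout this class **if and only if $r=0$ or $r=\tau=1$**.

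The main step is a first-order counterexample. With two single-child latents, *any two* directed graphs on the other latents occur in two models with exactly the same law of observations. Its transition densities are discontinuous. We also show that no first-order counterexample has linear decoders and linear Gaussian dynamics.

## 1 Introduction

Scientific measurements are seldom equally precise. Weather stations differ in their instruments, and electrodes differ in their contact with the scalp. Coverage is uneven too: one process may be recorded by hundreds of sensors and another by a single index. A method that learns causal relations between such processes has to estimate the noise levels along with everything else.

Causal Discovery with Single-parent Decoding (CDSD; Brouillard et al., 2024) learns one variance per observed variable. Its identifiability analysis has two stages. The first removes the noise, using the fact that there are more observed variables than latents. The second recovers the latents from the single-parent structure. Apart from full support, the analysis places no regularity condition on the transition densities.

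The first stage is proved for noise covariance $\sigma^2I$, where a single redundant sensor determines the noise of all sensors. With unequal variances, the noise of a latent's only child can sometimes be moved into the latent itself. The first proposition of Brouillard et al. then fails. The graph might still be identifiable, because the altered process must remain Markov and free of instantaneous dependence.

We find exactly when it is. For first-order dynamics, one single-child latent never changes an edge. Two of them can replace the entire graph among the other latents by any other graph, however accurately those other latents are measured.

**Contributions.** All results concern the stationary model of Section 3.1.

1. For a fixed assignment of children and at least three latents, we give a necessary and sufficient condition for identifiability of the graph. (Section 3.2, Theorem 1)
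2. Given two single-child latents, we construct observationally equivalent first-order models, with discontinuous transitions, that have any two prescribed graphs on the other latents. (Section 4.2, Theorem 5)
3. We prove the matching positive results without rank or injectivity conditions on the dynamics. Among models with at least two children per latent, the assignment of children is identified too. (Section 3.2, Propositions 2 and 3)

## 2 Related Work

**Sparse decoders and pure children.** Brady et al. (2023) and Matthes et al. (2025) identify latents that act on disjoint sets of coordinates, in the absence of noise. With noise, rules asking for two or three indicators per latent are classical in linear models (Bollen, 1989; Silva et al., 2006). Moran et al. (2022) use two nonlinear anchors with the same mean function, and Moran and Krishnan (2026) allow proportional ones. Proposition 2 needs no such relation between the children. Its exceptional case is the reversible additive noise model of Hoyer et al. (2008); see also Schennach and Hu (2013).

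**Measurement error in causal discovery.** Noise can create spurious Granger causality (Newbold, 1978; Anderson et al., 2019), and our second-order example is an instance of this known effect. Zhang et al. (2017) give identifiability conditions for static linear models. Nonparametric results for latent time series assume injective operators (Hu and Shum, 2012), or tail and non-degeneracy conditions (Gassiat et al., 2020; Hälvä et al., 2021). They identify the latent law. Proposition 3 identifies the graph even when the latent law is not identifiable.

**Sources of the construction.** Shah and Peters (2020) hide information in the late digits of a conditioning variable, which makes conditional dependence *approximately* indistinguishable from independence. We borrow that idea, along with the purification of random choices by Lyapunov's theorem (Dvoretzky et al., 1951). A counterexample to identifiability needs *exact* equality of laws. We obtain it by correcting the two models in turn, in the manner of convex integration (Nash, 1954; Gromov, 1986).

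## 3 Single-Parent Decoding with Unequal Noise

### 3.1 Generative Model

**Transition model.** The latent process $(z^t)_{t\in\mathbb Z}$ in $\mathbb R^d$ is stationary and satisfies

$$p(z^t\mid z^{<t})=\prod_{i=1}^d p_i(z_i^t\mid z^{t-1},\dots,z^{t-\tau}).$$

Each $p_i$ is Borel and bounded away from zero on compact sets. The graph $G$ omits the edge $z_j^{t-k}\to z_i^t$ exactly when $p_i$ agrees almost everywhere with a function that does not involve $z_j^{t-k}$.

Finite windows of the process have densities that are locally bounded away from zero. Hence $G$ is determined by the latent law, and coordinatewise diffeomorphisms leave it unchanged.

**Observation model.** An assignment $F$ gives each observed variable $j$ one parent $F(j)$, and

$$x_j^t=f_j(z^t_{F(j)})+\sigma_j\varepsilon_j^t .$$

The $\varepsilon_j^t$ are independent standard Gaussians, independent of $z$. The $\sigma_j>0$ are unknown. Each $f_j$ is nonconstant, and $f=(f_j)_j$ is a smooth embedding with closed image. In particular, if $j$ is the only child of its parent, then $f_j$ is a diffeomorphism of $\mathbb R$.

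Two models are *equivalent* if they give the process $x$ the same law. Hats mark the second model. A latent is *isolated* if each of its values $z_i^t$ is independent of all other latent values at all times. An isolated latent has no edges.

### 3.2 Identifiability Analysis

We say that the graph is *identifiable for $(F,\tau)$* if any two equivalent models with assignment $F$ and order at most $\tau$ have the same graph.

**Theorem 1 (Exact threshold).** *Let $d\ge3$, and let $r$ be the number of latents with exactly one child under $F$. The graph is identifiable for $(F,\tau)$ if and only if $r=0$ or $r=\tau=1$.*

The theorem combines four results.

| | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| $\tau=1$ | yes (Proposition 2) | yes (Proposition 3) | no (Theorem 5) |
| $\tau\ge2$ | yes (Proposition 2) | no (Proposition 4) | no (Proposition 4) |

The positive results are proved in Appendix A. The first does not require the assignment to be known.

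**Proposition 2 (Two children suffice).** *Consider two equivalent models, of any orders, in both of which every latent has at least two children. Up to relabelling the latents, they have the same assignment and the same graph. After removing some isolated latents with exactly two children, together with those children, the variances agree and the latent laws agree up to coordinatewise diffeomorphisms.*

**Proposition 3 (First-order dynamics).** *Two equivalent first-order models with the same assignment have the same graph in either of the following cases.*

*(a) We have $\sigma_j\ge\hat\sigma_j$ for every $j$ that is the only child of its parent.*

*(b) Both models have linear decoders and linear Gaussian dynamics.*

When $r=1$, condition (a) holds after possibly exchanging the two models.

## 4 Counterexamples

### 4.1 One Single-Child Latent, Second-Order Dynamics

**Proposition 4.** *If $d\ge3$ and $r\ge1$, there are two equivalent second-order models with assignment $F$, linear decoders, linear Gaussian dynamics and different graphs.*

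*Proof.* Let $x_1$ be the only child of latent 1, and let every $f_j$ be the identity. With independent standard Gaussians $e_i^t$ and $\xi^t$, put

$$z_1^t=e_1^t,\qquad z_2^t=z_1^{t-1}+e_2^t,\qquad z_3^t=z_1^{t-2}+e_3^t,$$

and $z_i^t=e_i^t$ for $i>3$. Let $\hat z_1^t=z_1^t+\xi^t$, and let $\hat z_i=z_i$ otherwise. Take $\sigma_1^2=\hat\sigma_1^2+1$ and keep the other variances the same in both models. The observations then have the same law.

The triples $(\hat z_1^t,\hat z_2^{t+1},\hat z_3^{t+2})$ are independent over $t$, and each consists of three noisy copies of $e_1^t$. So the coordinates of $\hat z^t$ are independent given the past, and the first three have laws

$$\mathcal N(0,2),\qquad \mathcal N\big(\tfrac12\hat z_1^{t-1},\tfrac32\big),\qquad \mathcal N\big(\tfrac13(\hat z_1^{t-2}+\hat z_2^{t-1}),\tfrac43\big).$$

Only the second model has the edge $2\to3$. ∎

### 4.2 Two Single-Child Latents, First-Order Dynamics

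By Proposition 3, a first-order counterexample must be nonlinear or non-Gaussian, and must move two variances in opposite directions. Two such moves, however small, are enough.

**Theorem 5 (Any two graphs can be confused).** *Let $d\ge3$, and let $f$ be any decoder as in Section 3.1 for which $x_1$ and $x_2$ are the only children of latents 1 and 2, respectively. Suppose that*

$$\sigma_1>\hat\sigma_1,\qquad \sigma_2<\hat\sigma_2,\qquad \sigma_j=\hat\sigma_j\quad(j\ge3).$$

*Let $\Gamma$ and $\hat\Gamma$ be any directed graphs on $\{3,\dots,d\}$, with loops allowed. There are two equivalent stationary first-order models with decoder $f$ and these variances whose graphs on $\{3,\dots,d\}$ are exactly $\Gamma$ and $\hat\Gamma$.*

*Each prescribed edge $i\to j$ is strong: changing the sign of $z_i^{t-1}\neq0$ switches the conditional probability of a fixed event for $z_j^t$ between $1/4$ and $3/4$.*

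The proof is in Appendix B, and we outline it here. In the first model, latent $j$ responds to the product of the signs of its parents, multiplied by a masking sign stored in latent 1. In the second model the mask is stored in latent 2. Noise makes each mask almost invisible, so the two laws are close.

The remaining discrepancy could be removed by a weak instantaneous dependence between the latents, which the model forbids. We reproduce that dependence in the first model through a rapidly oscillating function of the previous value of latent 1. The second model sees this value only through extra noise, so it is disturbed by an arbitrarily small amount. We repair the second model in the same way through latent 2, and then continue to alternate. The corrections converge, and in the limit the two laws are equal.

## 5 Discussion

With unequal variances, having more observed variables than latents does not guarantee an identifiable graph. Two children per latent do, even with nonlinear decoders and an unknown assignment. In CDSD this suggests requiring at least two nonconstant children for each column of the loading matrix, or else tying the variances together.

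Our results have several limitations. Theorem 1 concerns identifiability throughout a class, and says nothing about typical models or sample sizes. The transition densities in Theorem 5 are discontinuous. The original analysis permits this, but we do not know whether smooth first-order examples exist. Finally, Proposition 3 assumes a shared assignment, and we do not classify the case $d\le2$.

## References

- B. D. O. Anderson, M. Deistler and J.-M. Dufour. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. *J. Time Series Analysis*, 2019.
- K. A. Bollen. *Structural Equations with Latent Variables*. Wiley, 1989.
- J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.
- P. Brouillard, S. Lachapelle, J. Kaltenborn, Y. Gurwicz, D. Sridhar, A. Drouin, P. Nowack, J. Runge and D. Rolnick. Causal representation learning in temporal data via single-parent decoding. arXiv:2410.07013, 2024.
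- A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
- E. Gassiat, S. Le Corff and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 2020.
- M. Gromov. *Partial Differential Relations*. Springer, 1986.
- H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.
- Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*, 2012.
- S. Matthes, Z. Han and H. Shen. Mechanistic independence: a principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- G. E. Moran and A. Krishnan. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.
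- G. E. Moran, D. Sridhar, Y. Wang and D. M. Blei. Identifiable deep generative models via sparse decoding. *TMLR*, 2022.
- J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 1954.
- P. Newbold. Feedback induced by measurement errors. *International Economic Review*, 1978.
- S. M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *JASA*, 2013.
- R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.
- R. Silva, R. Scheines, C. Glymour and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 2006.
- K. Zhang et al. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.

## Appendix A: Identifiability

Fix two equivalent models, and put

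$$J=\{j:\sigma_j>\hat\sigma_j\},\qquad \hat J=\{j:\sigma_j<\hat\sigma_j\},\qquad \nu_j=|\sigma_j^2-\hat\sigma_j^2|^{1/2}.$$

Gaussian characteristic functions do not vanish, so we may divide out noise of variance $\min(\sigma_j^2,\hat\sigma_j^2)$ from each coordinate. This leaves two representations of the law of one process $y$:

$$y_j^t=f_j(z^t_{F(j)})+\mathbf 1_{j\in J}\,\nu_j\xi_j^t,\qquad\qquad y_j^t=\hat f_j(\hat z^t_{\hat F(j)})+\mathbf 1_{j\in\hat J}\,\nu_j\hat\xi_j^t. \tag{1}$$

Here $\xi$ and $\hat\xi$ are standard Gaussian noises independent of the latents. Distinct observed variables with the same parent are called *siblings*. The next lemma also holds with the two models exchanged.

**Lemma 6 (Siblings).** *Let $j\in\hat J$, and let $l$ be a sibling of $j$ in the first model.*

*(a) The map $f_j$ is a diffeomorphism of $\mathbb R$, and $l\in J$.*

*(b) If $j$ has a sibling $l'\in J$ in the second model, then $l'=l$, and the parent of $j$ is isolated in both models.*

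*Proof.* (a) By the second representation, $y_j^t$ has a bounded and everywhere positive density. By the first, $y_j^t=f_j(z^t_{F(j)})$. Suppose $f_j'$ vanishes at some point. The interval of radius $h$ around that point has probability at least a constant times $h$, and its image has length $o(h)$. This contradicts boundedness. So $f_j'$ never vanishes, and $f_j$ is onto because $y^t_j$ has full support.

Put $g=f_l\circ f_j^{-1}$, which is continuous and nonconstant. If $l\notin J$, then $y_l^t=g(y_j^t)$. But the second representation gives $y_j^t$ a positive conditional density given $y_l^t$. This would force $g$ to be constant. Hence $l\in J$.

(b) The variable $y_l^t-g(y_j^t)$ is a nondegenerate Gaussian, independent of all coordinates of $y$ other than $y_l^t$. Apply (a) to $l'$ with the models exchanged. For some $\hat g$, the variable $y_j^t-\hat g(y_{l'}^t)$ is then a nondegenerate Gaussian, independent of all coordinates other than $y_j^t$.

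Suppose $l'\ne l$. By the first fact, the law of $y_l^t$ given $(y_j^t,y_{l'}^t)$ is $\mathcal N(g(y_j^t),\nu_l^2)$. By the second, this law depends only on $y_{l'}^t$, and $y_j^t$ is a nondegenerate Gaussian given $y_{l'}^t$. Again $g$ would be constant. So $l'=l$.

Now consider the conditional law of the rest of $y$ given $(y_j^t,y_l^t)$. It is a function of $y_j^t$ alone, and also of $y_l^t$ alone. The pair has a positive density on $\mathbb R^2$, so this conditional law is constant. In each model, the parent's value at time $t$ is a function of the pair, and is therefore independent of the rest of $y$. Dividing out the remaining noise and using injectivity of the decoder shows that the parent is isolated. ∎

**Proof of Proposition 2.**

**Step 1.** Call the set of children of a latent a *group*. By Lemma 6(a), a group of the first model that meets $\hat J$ consists of one element of $\hat J$ and at least one element of $J$. Thus $|J|\ge|\hat J|$, and symmetry gives equality. It follows that, in each model, the groups meeting $J\cup\hat J$ are pairs with one element in each set. By Lemma 6(b), the pairs are the same in both models and their parents are isolated. Remove them.

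**Step 2.** On the remaining coordinates, (1) says that the processes $f(z^t)$ and $\hat f(\hat z^t)$ have the same law. Their one-time supports are the closed images of the two decoders. So these images agree, and so do their dimensions.

We now use Proposition 2 of Brouillard et al. (2024): if two single-parent maps are diffeomorphisms onto the same image, then $f^{-1}\circ\hat f$ is a permutation composed with coordinatewise maps. This diffeomorphism carries the law of $\hat z$ to that of $z$. It therefore matches the assignments and the graphs. ∎

**Proof of Proposition 3.**

**Step 1.** Suppose that a group of size at least two meets $J\cup\hat J$. Lemma 6(a), applied in both directions, shows that it is a pair with one element in each set. By Lemma 6(b), its parent is isolated in both models, and we remove it.

For every other group of size at least two, the two decoders trace the same curve, namely the support of those coordinates of $y^t$. Reparametrize the latent of the second model so that the two decoders agree on the group. In each model, also replace every single-child latent by its decoded value. These changes preserve the graphs, and (1) becomes

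$$z+\xi\ \overset{d}{=}\ \hat z+\hat\xi. \tag{2}$$

Here $\xi$ and $\hat\xi$ now denote Gaussian white noises with diagonal, possibly singular, covariances.

**Step 2.** In case (a) we have $\hat\xi=0$, so we may take $\hat z=z+\xi$. We use the following fact. If $U$ is bounded and a Gaussian vector $N$ is independent of $(U,Z)$, then

$$\mathbb E[U\mid Z+N]=0\quad\Longrightarrow\quad\mathbb E[U\mid Z]=0. \tag{3}$$

Indeed, $\mathbb E[Ue^{\mathrm i\omega\cdot(Z+N)}]$ is a nonzero multiple of $\mathbb E[Ue^{\mathrm i\omega\cdot Z}]$.

Fix a latent $j$ and a real $\omega$. Let $h=\exp(\mathrm i\omega\hat z_j^{t+1})$, and put

$$u(z^t)=\mathbb E[h\mid z^t],\qquad \hat u(\hat z^t)=\mathbb E[h\mid\hat z^t].$$

Up to a nonzero constant, these are the characteristic functions of the two transitions into $j$. It suffices to show, for each $i$, that $u$ does not depend on its $i$-th argument if and only if $\hat u$ does not.

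For bounded $\psi$, let $U=(h-\hat u(\hat z^t))\psi(\hat z^t)$. The Markov property of $\hat z$ gives $\mathbb E[U\mid\hat z^{t-1}]=0$. By (3), $\mathbb E[U\mid z^{t-1}]=0$. Since $\psi$ is arbitrary,

$$\hat u(\hat z^t)=\mathbb E[h\mid z^{t-1},\hat z^t]=\mathbb E[u(z^t)\mid z^{t-1},\hat z^t]. \tag{4}$$

**Key idea.** Equation (4) lets us condition on the past of the *first* model. Given that past, the pairs $(z_i^t,\hat z_i^t)$ are independent across $i$.

**Step 3.** Condition on a value of $z^{t-1}$ for which (4) holds. Both $z^t$ and $\hat z^t$ then have positive densities. If $u$ does not depend on coordinate $i$, then (4) and independence show that $\hat u$ does not either.

Conversely, suppose that $\hat u$ does not depend on coordinate $i$. Let $\bar u=\mathbb E[u\mid z_{-i}^t]$. Then

$$\mathbb E[\bar u\mid\hat z^t]=\mathbb E[u\mid\hat z^t_{-i}]=\hat u=\mathbb E[u\mid\hat z^t].$$

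By (3), $u=\bar u$ almost everywhere. This proves (a).

**Step 4.** In case (b), the changes in Step 1 are linear. Let $B$ be the transition matrix, $\Sigma$ the stationary covariance and $Q$ the positive diagonal innovation covariance, and use hats for the second model.

By (2), the matrix $D=\hat\Sigma-\Sigma$ is diagonal, $B\Sigma=\hat B\hat\Sigma$, and $B^2\Sigma=\hat B^2\hat\Sigma$. The last two identities give $(B-\hat B)\hat B=0$. Since $\hat\Sigma=\hat B\hat\Sigma\hat B^\top+\hat Q$, we obtain

$$BD=(B-\hat B)\hat\Sigma=(B-\hat B)\hat Q.$$

Thus $\hat B=B(I-D\hat Q^{-1})$, so every zero entry of $B$ is a zero entry of $\hat B$. Symmetry gives the converse. ∎

## Appendix B: Construction for Theorem 5

### B.1 A Latent with Two Parts

For $w\in\mathbb R$, let $\beta_k$ be the binary digits of $w-\lfloor w\rfloor$. Define two *parts* of $w$:

$$s(w)=\sum_{k\text{ odd}}\beta_k2^{-k}\in[0,\tfrac23],\qquad c(w)=\sum_{k\text{ even}}\beta_k2^{-k}\in[0,\tfrac13].$$

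The part $c$ will store the mask, and $s$ will drive the corrections.

Let $w$ have density $p(w)\propto\exp(w^2/2-\lfloor w\rfloor^2)$. Let $y=w+\xi$, where $\xi$ is an independent standard Gaussian. Write $\varphi$ for the standard Gaussian density and $q=p*\varphi$ for the density of $y$.

The conditional density of $w$ given $y$ is proportional to $\exp(yw-\lfloor w\rfloor^2)$. So the digits are conditionally independent, and $\beta_k=1$ has conditional odds $\exp(y2^{-k})$. In particular, **$s$ and $c$ are independent given $y$**.

Let $u\in[0,\bar u]$ denote either part. Let $\kappa$ be its law under fair digits, which is atomless and has $0$ and $\bar u$ in its support. For bounded Borel $e$, put

$$He(y)=\mathbb E[e(u)\mid y]=\frac1{Z(y)}\int e(u)\exp(yu)\,\kappa(du),\qquad Z(y)=\int\exp(yu)\,\kappa(du).$$

Let $u_y=\bar u$ for $y\ge0$ and $u_y=0$ otherwise. Digit $k$ of $u$ differs from that of $u_y$ with conditional probability at most $\exp(-|y|2^{-k})$. Minkowski's inequality gives

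$$\mathbb E[(u-u_y)^2\mid y]^{1/2}\le\sum_{k\ge1}2^{-k}\exp(-|y|2^{-k-1})\le\frac C{1+|y|}. \tag{5}$$

Let $\mathcal Z=C([-\infty,\infty])$, with the supremum norm. Call a finite Borel partition $\mathcal P$ of $[0,\bar u]$ *regular* if $H\mathbf 1_D\in\mathcal Z$ for every cell $D$. Let $\mathcal S(\mathcal P)$ be the algebra spanned by the functions $g\mathbf 1_D$, with $g$ continuous and $D\in\mathcal P$. If $\mathcal P$ is regular, then (5) shows that $H$ maps $\mathcal S(\mathcal P)$ into $\mathcal Z$.

**Lemma 7 (Splitting).** *Let $e_1,\dots,e_k$ be bounded Borel functions, $(\pi_\zeta)$ a finite probability vector, and $\eta>0$. There is a Borel partition $(D_\zeta)$ of $[0,\bar u]$ such that*

$$\big|H\big((\mathbf 1_{D_\zeta}-\pi_\zeta)e_i\big)(y)\big|\le\frac{\eta}{1+|y|}\qquad\text{for all }i,\zeta,y.$$

*If the $e_i$ include the indicators of the cells of a regular partition, then its common refinement with $(D_\zeta)$ is regular.*

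*Proof.* We may assume $|e_i|\le1$. Cut $(0,\bar u)$ into countably many intervals $I$ such that $|I|\le\eta'\min(u,\bar u-u)^2$ for all $u\in I$.

We use Lyapunov's theorem in the form of Dvoretzky et al. (1951): an atomless finite measure space can be partitioned so that the integrals of finitely many integrable functions all split in prescribed proportions. Applying it on each $I$ gives

$$\int_I(\mathbf 1_{D_\zeta}-\pi_\zeta)e_i\,d\kappa=0.$$

We may therefore subtract from $\exp(yu)$ its infimum over $I$, and obtain

$$\Big|\int_I(\mathbf 1_{D_\zeta}-\pi_\zeta)e_i\exp(yu)\,d\kappa\Big|\le|y|\,|I|\int_I\exp(yu)\,d\kappa .$$

Sum over $I$ and divide by $Z(y)$. By (5), the result is at most $C^2\eta'/(1+|y|)$. The last claim follows because this bound vanishes at $\pm\infty$. ∎

**Lemma 8 (Density).** *Suppose that $H\mathbf 1_D$ has nonzero limits at $\pm\infty$. Then $\{H(g\mathbf 1_D):g\in C[0,\bar u]\}$ is dense in $\mathcal Z$.*

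*Proof.* Let $\mu$ be a finite signed measure on $[-\infty,\infty]$ that annihilates this space, and let $\ell_\pm$ be the two limits. Put

$$\Psi(u)=\int_{\mathbb R}\frac{\exp(yu)}{Z(y)}\,\mu(dy).$$

By Fubini's theorem, $\Psi\in L^1(\kappa)$, and

$$\mathbf 1_D\Psi\,\kappa+\ell_+\mu(\{+\infty\})\,\delta_{\bar u}+\ell_-\mu(\{-\infty\})\,\delta_0=0.$$

Since $\kappa$ is atomless, $\mu$ has no mass at $\pm\infty$, and $\Psi=0$ holds $\kappa$-almost everywhere on $D$.

Both endpoints lie in the support of $\kappa$. Hence $\exp(yu)/Z(y)$ is bounded in $y$, locally uniformly on the strip $0<\operatorname{Re}u<\bar u$, and $\Psi$ is holomorphic there. Its zeros accumulate inside the strip because $\kappa(D)>0$, so $\Psi\equiv0$. Fourier uniqueness on a vertical line gives $\mu=0$. The Hahn–Banach theorem completes the proof. ∎

### B.2 Matching Two Factorized Transitions

Let $n=d-2$ and $\Theta=\{\pm1\}^n$, indexed by $3,\dots,d$, with coordinatewise multiplication. For $a\in\Theta$, put

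$$\gamma(a)_j=\prod_{i\to j\text{ in }\Gamma}a_i,\qquad \hat\gamma(a)_j=\prod_{i\to j\text{ in }\hat\Gamma}a_i.$$

Primes mark the next time step. We use the following variables.

| | inputs | outputs $1,\dots,d$ |
|---|---|---|
| first model | $s,\ y_2$ | $c',\ y_2',\ a_3',\dots,a_d'$ |
| second model | $y_1,\ \hat s$ | $y_1',\ \hat c',\ a_3',\dots,a_d'$ |

The operators $H_s$, $H_{c'}$, $H_{\hat s}$ and $H_{\hat c'}$ apply $H$ in the named variable. They turn it into $y_1$, $y_1'$, $y_2$ and $y_2'$, respectively.

Means over outputs use independent reference laws: $c'$ and $\hat c'$ are distributed as $c(w)$ with $w\sim p$, each $y_i'$ has density $q$, and each $a_j'$ is uniform. The *mass* of a function is its mean over all outputs, and is a function of the inputs. The operators $H_{c'}$ and $H_{\hat c'}$ preserve mass.

**Lemma 9 (Matching).** *There are a Borel map $m:[0,\frac13]\to\Theta$ and Borel functions $A_l,\hat A_l$, for $l=1,\dots,d$, with values in $[\frac12,\frac32]$, that have the following properties. Each $A_l$ or $\hat A_l$ depends only on its model's inputs and $l$-th output, and has mean one in that output. For every $\theta\in\Theta$,*

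$$H_sH_{c'}\Big[\mathbf 1\{m(c')\gamma(a')=\theta\}\prod_lA_l\Big]=H_{\hat s}H_{\hat c'}\Big[\mathbf 1\{m(\hat c')\hat\gamma(a')=\theta\}\prod_l\hat A_l\Big]. \tag{6}$$

*Proof.*

**Step 1: a linear family of solutions.** Apply Lemma 7 to the part $c$, with the constant function $1$, uniform weights on $\Theta$, and a small tolerance $\eta_0$. This gives a map $m$ such that

$$|H\mathbf 1\{m=\theta\}(y)-2^{-n}|\le\eta_0/(1+|y|). \tag{7}$$

Its level sets form a regular partition $\mathcal M$. Let $\mathcal P$ be a regular partition of $[0,\frac23]$. It is initially trivial and will be refined as we go.

Assign an algebra to each variable:

- $\mathcal S(\mathcal P)$ to $s$ and $\hat s$;
- $\mathcal S(\mathcal M)$ to $c'$ and $\hat c'$;
- $\mathcal Z$ to each $y$ variable;
- all functions on $\{\pm1\}$ to each $a_j'$.

A *tensor* is a finite sum of products of one-variable functions from these algebras. We use the projective norm

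$$\|T\|=\inf\Big\{\sum_k\prod_i\|g_{k,i}\|_\infty:\ T=\sum_k\prod_ig_{k,i}\Big\}.$$

This norm dominates the supremum norm and is submultiplicative. It does not increase when we take a mean in one variable or refine $\mathcal P$.

Let $\mathcal V$ be the space of tensors $\Phi(s,\hat s;c',\hat c',a')$ that vanish unless

$$m(c')\gamma(a')=m(\hat c')\hat\gamma(a'). \tag{8}$$

Put $L\Phi=H_{\hat s}H_{\hat c'}\Phi$ and $\hat L\Phi=H_sH_{c'}\Phi$. For $\Phi\in\mathcal V$, identity (6) holds with $L\Phi$ and $\hat L\Phi$ in place of the two products. Indeed, the two indicators agree wherever $\Phi\ne0$, and each side applies all four operators to the same function.

Let $\Phi_0\in\mathcal V$ be the indicator of (8), divided by its mass. Expand it over the finitely many values of $m(c')$ and $a'$, and use (7). This gives $\|L\Phi_0-1\|=O_d(\eta_0)$. In the same way, $\|\hat L\Phi_0-1\|=O_d(\eta_0)$.

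**Key idea.** We stay inside $\mathcal V$, so that (6) is always exact, while moving both $L\Phi$ and $\hat L\Phi$ towards products.

**Step 2: approximation.** We claim that every tensor $T$ of mass one in the first model's variables is a norm limit of tensors $L\Phi$, with $\Phi\in\mathcal V$ of mass one.

First ignore the mass. By linearity, it suffices to treat

$$T=e(s)\,t(y_2)\,g(c')\mathbf 1\{m(c')=\theta\}\,\tilde t(y_2')\,\mathbf 1\{a'=a\}.$$

Put $\hat\theta=\theta\gamma(a)\hat\gamma(a)$. By Lemma 8 and (7), there are continuous $\hat e$ and $\hat g$ such that $H\hat e$ is close to $t$ and $H(\hat g\mathbf 1\{m=\hat\theta\})$ is close to $\tilde t$. In $T$, replace $t(y_2)$ by $\hat e(\hat s)$, and replace $\tilde t(y_2')$ by $\hat g(\hat c')\mathbf 1\{m(\hat c')=\hat\theta\}$. The result is some $\Phi\in\mathcal V$ with $L\Phi$ close to $T$.

Now let $T$ have mass one, and let $\rho(s,\hat s)$ be the mass of an approximating $\Phi$. Then $\|1-H_{\hat s}\rho\|\le\|T-L\Phi\|$. Adding $(1-\rho)\Phi_0$ to $\Phi$ makes the mass one. It changes $L\Phi$ by $(1-H_{\hat s}\rho)L\Phi_0$, which is small. This proves the claim.

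**Step 3: an average of nearby products.** A *state* consists of some $\Phi\in\mathcal V$ of mass one, together with tensors $A_l,\hat A_l$ that have the dependence and mean-one properties in the lemma. Its first error is

$$\delta=4^d\prod_l(1+\|A_l\|)\cdot\|R\|,\qquad R=L\Phi-\prod_lA_l.$$

Its second error $\hat\delta$ is defined in the same way, using hats. Suppose that $0<\delta\le1$.

Let $E_l$ be the mean over output $l$. The operators $A_lE_l$ are commuting projections. Expanding $\prod_l\big(A_lE_l+(1-A_lE_l)\big)R$ gives

$$R=\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}R_I\prod_{l\notin I}A_l,\qquad R_I=\prod_{l\in I}(1-A_lE_l)\prod_{l\notin I}E_l\,R.$$

The term for $I=\emptyset$ is absent because $R$ has mass zero.

Each $R_I$ involves only the inputs and the outputs in $I$, and has mean zero in each of those outputs. Its norm is at most $4^{-d}\delta$. Take a nearly optimal representation of $R_I$, and apply $E_l$ for $l\notin I$ and $1-E_l$ for $l\in I$ to every term. This leaves $R_I$ unchanged and multiplies the cost by at most $2^d$. There are fewer than $2^d$ sets $I$, so we obtain a finite sum

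$$R=\sum_k\lambda_k\,e_k(s,y_2)\prod_{l\in I_k}h_{k,l}\prod_{l\notin I_k}A_l,\qquad \lambda_k>0,\qquad S:=\sum_k\lambda_k\le\delta .$$

Here $|e_k|\le1$, and $h_{k,l}$ is a mean-zero function of output $l$ with $|h_{k,l}|\le1$.

Draw a label $\zeta=(k,\epsilon)$ as follows. Choose $k$ with probability $\lambda_k/S$. Then choose signs $(\epsilon_l)_{l\in I_k}$ uniformly, subject to their product being $1$. Call this law $(\pi_\zeta)$. Set

$$\alpha_l^\zeta=S^{1/|I_k|}\epsilon_lh_{k,l}\quad(l\in I_k),\qquad \alpha_l^\zeta=0\quad(l\notin I_k),$$

with an extra factor $e_k$ when $l=\min I_k$. Then $|\alpha_l^\zeta|\le\delta^{1/d}$.

The product of the signs over any nonempty proper subset of $I_k$ has mean zero. Therefore the tensors $T_\zeta=\prod_l(A_l+\alpha_l^\zeta)$, each of which has mass one, satisfy

$$\sum_\zeta\pi_\zeta T_\zeta=\prod_lA_l+R=L\Phi. \tag{9}$$

**Step 4: one correction.** Suppose that $\delta\le1$, and let $\eta>0$. We construct a new state, with the same $\hat A_l$, such that

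$$\|A_l^{\rm new}-A_l\|_\infty\le\delta^{1/d},\qquad \delta^{\rm new}\le\eta,\qquad \hat\delta^{\rm new}\le\hat\delta+\eta. \tag{10}$$

If $\delta=0$, no change is needed. Otherwise, use Step 2 to choose $\Phi_\zeta\in\mathcal V$ of mass one with $\|L\Phi_\zeta-T_\zeta\|\le\eta_1$. For a partition $(D_\zeta)$ to be chosen below, put

$$A_l^{\rm new}=A_l+\sum_\zeta\mathbf 1_{D_\zeta}(s)\,\alpha_l^\zeta,\qquad \Phi^{\rm new}=\Phi+\sum_\zeta(\mathbf 1_{D_\zeta}(s)-\pi_\zeta)\,\Phi_\zeta .$$

Replace $\mathcal P$ by its common refinement with $(D_\zeta)$. The conditions on support, means and mass are preserved, and the first bound in (10) holds. By (9),

$$L\Phi^{\rm new}-\prod_lA_l^{\rm new}=\sum_\zeta(\mathbf 1_{D_\zeta}-\pi_\zeta)(L\Phi_\zeta-T_\zeta).$$

The norm of this sum is at most $\eta_1$ times the number of labels. Moreover, $\|A_l^{\rm new}\|\le\|A_l\|+\sum_\zeta\|\alpha_l^\zeta\|$, a bound that depends on neither the partition nor the $\Phi_\zeta$. So we can fix $\eta_1$, and then the $\Phi_\zeta$, such that $\delta^{\rm new}\le\eta$ for every partition.

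We choose the partition last. The tensor $\hat L(\Phi^{\rm new}-\Phi)$ is a finite sum of products. Each product consists of fixed factors and one factor $H((\mathbf 1_{D_\zeta}-\pi_\zeta)e)$, where $e$ belongs to the finite list of functions of $s$ that appear in the $\Phi_\zeta$.

Apply Lemma 7 to this list together with the cell indicators of the old $\mathcal P$. The refined partition is regular, and $\|\hat L(\Phi^{\rm new}-\Phi)\|$ is as small as we wish. This gives the last bound in (10).

**Step 5: the limit.** Step 4 also holds with the two models exchanged. Choose $b>0$ such that

$$\sum_{k\ge1}(6b\,2^{-k})^{1/d}\le\tfrac12.$$

Start from $\Phi_0$ and $A_l=\hat A_l=1$, with $\eta_0$ so small that both errors are at most $b$. Correct the two models alternately, using $\eta=b2^{-k}$ at step $k$.

The error treated at step $k$ is at most $b2^{-(k-2)}+b2^{-(k-1)}=6b2^{-k}$, which is less than one. By (10), all $A_l$ and $\hat A_l$ converge uniformly, and their limits lie in $[\frac12,\frac32]$ and have mean one. Both errors tend to zero, so $L\Phi$ and $\hat L\Phi$ converge uniformly to the two limiting products. Identity (6) passes to the limit. ∎

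### B.3 Proof of Theorem 5

**Step 1: the two chains.** For $v=(v_3,\dots,v_d)$, let $a_j$ be the sign of $v_j$. Let $b_j=1$ if $|v_j|$ exceeds the median of $|\mathcal N(0,1)|$, and $b_j=-1$ otherwise. Under $\varphi$, the variables $a_j$ and $b_j$ are independent uniform signs.

The first chain has state $(w,y_2,v)$. With $\theta=m(c(w))\gamma(a)$, its transition density is

$$\big[p(w')A_1\big]\,\big[q(y_2')A_2\big]\prod_{j\ge3}\Big[\varphi(v_j')\,A_j\,\big(1+\tfrac12\theta_jb_j'\big)\Big].$$

The second chain has state $(y_1,\hat w,v)$. With $\theta=m(c(\hat w))\hat\gamma(a)$, its transition density is

$$\big[q(y_1')\hat A_1\big]\,\big[p(\hat w')\hat A_2\big]\prod_{j\ge3}\Big[\varphi(v_j')\,\hat A_j\,\big(1+\tfrac12\theta_jb_j'\big)\Big].$$

The factors are evaluated at $s=s(w)$, $c'=c(w')$, $\hat s=s(\hat w)$ and $\hat c'=c(\hat w')$.

Each bracket is a probability density in one new coordinate and is locally bounded away from zero. Each transition also dominates a fixed positive multiple of a fixed density. By Doeblin's theorem, each chain has a unique stationary law and converges to it in total variation from any start.

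**Step 2: the graphs.** For $j\ge3$, bracket $j$ depends on the previous $v$ only through $\theta_j$. It gives the event $b_j'=1$ probability $\frac12+\frac14\theta_j$. Changing the sign of $v_i$ flips $\theta_j$ exactly when $i\to j$ is a prescribed edge. So the graphs on $\{3,\dots,d\}$ are $\Gamma$ and $\hat\Gamma$, with the stated edge strength.

**Step 3: equality of laws.** In the first chain put $y_1^t=w^t+\xi^t$, and in the second put $y_2^t=\hat w^t+\xi^t$, using independent standard Gaussian noise. We compare the two laws of $(y_1^t,y_2^t,v^t)_{t=0}^T$.

Start the chains from the densities $L\Phi_0$ and $\hat L\Phi_0$, taken relative to $p\otimes q\otimes\varphi^{\otimes n}$ and $q\otimes p\otimes\varphi^{\otimes n}$, respectively. These are nonnegative, have mass one and do not depend on the inputs.

Write $y=(y_1,y_2)$. Let $\Lambda(y;y',a',\theta)$ be the common value of the two sides of (6). Let $\Lambda_0(y',a',\theta)$ be the corresponding common value for $L\Phi_0$ and $\hat L\Phi_0$.

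In the joint density of the first chain, insert $\sum_{\theta^t}\mathbf 1\{m(c^t)\gamma(a^t)=\theta^t\}=1$ at each time. Write $p(w^t)\varphi(y_1^t-w^t)$ as $q(y_1^t)$ times the conditional density from Section B.1. Under the product of these conditional laws, all the $s^t$ and $c^t$ are independent. For fixed $\theta^0,\dots,\theta^T$, the factor for time $t$ involves only $s^{t-1}$ and $c^t$ among these variables.

The integral over $w^0,\dots,w^T$ therefore factorizes. Relative to the product of the densities $q$ and $\varphi$, the density of $(y^t,v^t)_{t=0}^T$ is

$$\sum_{\theta^0,\dots,\theta^T}\Lambda_0(y^0,a^0,\theta^0)\prod_{t=1}^T\Big[\Lambda(y^{t-1};y^t,a^t,\theta^t)\prod_{j\ge3}\big(1+\tfrac12\theta_j^{t-1}b_j^t\big)\Big].$$

By (6), the second chain gives the same expression. Shifting time to infinity shows that the two stationary chains also give $(y_1,y_2,v)$ the same law.

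**Step 4: decoder and variances.** Let $\nu_1^2=\sigma_1^2-\hat\sigma_1^2$ and $\nu_2^2=\hat\sigma_2^2-\sigma_2^2$. From the stationary chains, define

$$z=\big(f_1^{-1}(\nu_1w),\ f_2^{-1}(\nu_2y_2),\ v\big),\qquad \hat z=\big(f_1^{-1}(\nu_1y_1),\ f_2^{-1}(\nu_2\hat w),\ v\big).$$

These coordinatewise diffeomorphisms preserve the graphs and the conditions of Section 3.1. In both models, the observed process has the law of

$$x_1=\nu_1y_1+\hat\sigma_1\varepsilon_1,\qquad x_2=\nu_2y_2+\sigma_2\varepsilon_2,\qquad x_j=f_j(v_{F(j)})+\sigma_j\varepsilon_j\quad(j\ge3),$$

where $\varepsilon$ is standard Gaussian white noise independent of $(y,v)$. By Step 3, the two models are equivalent. ∎
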